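# Limits of estimation and group-feature selection in sparse mixture-of-experts with a growing gating norm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mixture-of-experts; Minimax lower bound; Variable selection

## Abstract

The oracle theory of sparse mixture-of-experts assumes a well-conditioned Fisher information. We show that this keeps the norm of the gating network bounded, and we determine what is possible when that norm grows. We consider a fixed number $K$ of separated unit-variance Gaussian experts, each with non-negligible average weight. There are $p$ independent standard normal features, the sparsity is $s\le\sqrt p$, and the sample size $n$ lies between a multiple of $s\log p$ and a power of $p$. For $K\ge3$ and active gating coefficients of order one, the minimax number of misclassified gating features is, up to constants and rounding down,
$$s\,(s\log p/n)^{2/(2K-3)}.$$
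Exact selection therefore requires, and is possible with, order $s^{K-1/2}\log p$ observations. Dividing the gating coefficients by $\sqrt s$ makes selection easier: order $s^2\log p$ observations then suffice. For every $K\ge2$, we also find the minimax rate for the mixing probabilities as a function of the gating norm.

## 1. Introduction

A mixture-of-experts (MOE; Jacobs et al., 1991) describes a response by $K$ regressions, the experts, and a multinomial logistic gating network that decides which expert generates each observation. The features entering the gating network describe the sub-populations, so selecting them correctly matters for interpretation.

Penalized selection in mixtures of regressions was developed by Khalili and Chen (2007) and Städler et al. (2010), and now covers overspecified orders (Khalili et al., 2026). Khalili, Yang and Da (2025), henceforth KYD, introduced a group penalty for the gating network of an MOE with $p$ features and sparsity $s$. Their Theorem 3 gives a local maximizer with error of order $\sqrt{s/n}$ when $s^4=o(n)$ and $s(p-s)=o(n)$. Their Theorem 4 gives the oracle property when also $s^5=o(n)$. They ask whether these growth rates can be relaxed, whether the parameter values may grow, and what the minimax rates are.

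These questions are linked. KYD assume that the eigenvalues of the Fisher information are bounded away from zero, and we observe that this bounds the Euclidean norm of the gating coefficients. Their theory thus admits a diverging number of active gating features only if almost all of the coefficients tend to zero. A diverging number of coefficients of the size used in their simulations falls outside it.

Other work does not, to our knowledge, cover this case. Nguyen et al. (2023) obtain parameter rates in fixed dimension on a compact parameter set, and Ghosh et al. (2026) obtain minimax bounds for prediction. Growing norms are well understood in logistic regression, where the labels are observed (Hsu and Mazumdar, 2024; Chardon et al., 2024; Chen and Mazumdar, 2026). The nearest result with latent labels is the cube-root rate for the threshold between two regression lines that meet in a kink (Hidalgo et al., 2019, 2023).

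In this paper, we work with separated unit-variance Gaussian experts and standard normal features, under the conditions of Section 2. For $K\ge3$ and gating coefficients of order one, the sample size needed to select the gating features is of order $s^{K-1/2}\log p$. For three experts this is far below $s^5$, and $p$ may exceed $n$. For six or more experts, the growth conditions of KYD are insufficient for every procedure. The exponent depends on $K$ even though $K$ is known and the experts can be estimated at the usual rate $\sqrt{s\log p/n}$. We obtain the whole curve of the selection error, and the minimax rate for the mixing probabilities.

Several tools come from earlier work. Moment matching, Hermite estimates of moments and polynomial interpolation are standard for finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). Nguyen et al. (2026) apply separation-dependent inversion to MOEs at each covariate value. Estimating the experts before the gate follows Makkuva et al. (2019), and recovering an index by correlation with Gaussian features goes back to Brillinger (1982).

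Section 2 gives the model and the example behind the lower bounds. Section 3 describes the procedure that attains them, Section 4 states the theorems, and Section 5 discusses their scope. The appendices contain the standard results used and the proofs.

## 2. Sparse MOEs and the size of their gating network

We observe $n$ independent copies of $(x,Y)$, where $x\sim N(0,I_p)$ and $Y$ has conditional density
$$
f_\theta(y\mid x)=\sum_{k=1}^K g_k(x)\,\varphi\{y-\eta_k(x)\},\qquad
g_k(x)=\frac{e^{a_k(x)}}{\sum_l e^{a_l(x)}}. \tag{1}
$$
Here $\varphi$ is the standard normal density, $\eta_k(x)=\beta_{0k}+\beta_k^\top x$, $a_k(x)=\alpha_{0k}+\alpha_k^\top x$ and $a_K=0$.

Following KYD, let $\alpha_{\cdot j}=(\alpha_{1j},\dots,\alpha_{K-1,j})^\top$ be the group of gating coefficients of feature $j$. The active set and the gating norm are
$$
S=\{j:\alpha_{\cdot j}\ne0\},\qquad \|\alpha\|=\Big(\sum_{j=1}^p\|\alpha_{\cdot j}\|^2\Big)^{1/2}.
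$$
Vector norms are Euclidean. The norm of an affine function is the norm of its coefficient vector, intercept included.

**Proposition 1.** *Consider an MOE with the gating network in (1), any expert family and any feature distribution. If its Fisher information is finite and $\alpha\neq0$, then its smallest eigenvalue is at most $K/\|\alpha\|^2$.*

Condition $R_4$ of KYD therefore forces $\|\alpha\|=O(1)$. We replace it by conditions on the parameters. Fix $K\ge2$ and $L\ge2^K$.

- $D_1$. The set $S$ and the support of each $\beta_k$ have at most $s$ elements. All coefficients of each $\eta_k$ lie in $[-L,L]$.
- $D_2$. For $k\ne l$, $\|\beta_k-\beta_l\|\ge1/L$ and $\|\eta_k-\eta_l\|\le L$.
- $D_3$. For every $k$, $E\,g_k(x)\ge1/L$.

These conditions exclude merging experts and vanishing weights, the usual sources of slow rates in mixtures. For $1\le A\le\infty$ and $b>0$, define
$$
\begin{aligned}
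\Theta(A)&=\{\theta:\ D_1\text{–}D_3\text{ hold and }\|\alpha\|\le A\},\\
\Theta_b&=\{\theta:\ D_1\text{–}D_3\text{ hold and }b\le\|\alpha_{\cdot j}\|\le Lb\text{ for all }j\in S\}.
\end{aligned}
$$
Thus $\Theta_1$ is the class with gating coefficients of order one.

The positive constants $c,C,c_1,C_0,C_1$ depend only on $(K,L)$, and $c,C$ may change between occurrences. Throughout, for a sufficiently large $C_0$, we assume
$$
s\ge2,\qquad p\ge\max(s^2,C_0),\qquad C_0\,s\log p\le n\le p^L, \tag{2}
$$
and we write $\varepsilon=\sqrt{s\log p/n}$.

**Example (branching experts).** Let $u$ be an $s$-sparse unit vector with non-negative entries, let $\gamma$ be the indicator vector of its support, and put $T=u^\top x$. For an $s$-sparse vector $w$, let $P_w$ be the model with
$$
\eta_k(x)=\gamma^\top x+kT,\qquad
a_k(x)=\log\binom{K-1}{k-1}+1(K-k\text{ odd})\,w^\top x. \tag{3}
$$
Every non-zero expert coefficient lies in $[1,K+1]$. Moreover,
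$$
\|\beta_k-\beta_l\|=|k-l|,\qquad Eg_k\ge2^{1-K},\qquad \|\alpha_{\cdot j}\|=\lfloor K/2\rfloor^{1/2}|w_j|.
$$
Hence $D_1$–$D_3$ hold. With $\sigma$ the logistic function, $Y-\gamma^\top x$ has conditional density $\sigma(w^\top x)F_1+\{1-\sigma(w^\top x)\}F_0$, where
$$
F_i(y)=2^{2-K}\sum_{k:\,K-k\equiv i\ (\mathrm{mod}\ 2)}\binom{K-1}{k-1}\varphi(y-kT). \tag{4}
$$

For $K=3$ and $w$ a large multiple of $u$, this is a regression line that forks into two branches at $T=0$. For every $K$, the densities $F_0$ and $F_1$ share their first $K-2$ moments, so they are hard to distinguish where the gate switches.

## 3. Estimation and feature selection from surrogate labels

We split the sample into two halves.

**Pilot estimator.** From the first half we compute $\hat\theta\in\Theta(A)$ by the Le Cam–Birgé method, applied to the finite net constructed in Lemma 2. Its experts and mixing probabilities are $\hat\eta_k$ and $\hat g_k$. For the selector (7) below we take $A=\infty$.

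**Surrogate labels.** For a real polynomial $Q$, put $Q^\sharp(y)=E\,Q(y+\mathrm i\zeta)$ with $\zeta\sim N(0,1)$. If $\zeta'$ is an independent copy of $\zeta$, rotation invariance gives $E(\zeta'+\mathrm i\zeta)^r=0$ for $r\ge1$. Hence, even when the coefficients of $Q$ depend on $x$,
$$
E_\theta\{Q^\sharp(Y)\mid x\}=\sum_l g_l(x)\,Q\{\eta_l(x)\}. \tag{5}
$$
Let $d(x)=\min_{k\ne l}|\hat\eta_k(x)-\hat\eta_l(x)|$. For $0<h\le1$, define
$$
Q_k(t)=\prod_{l\ne k}\frac{t-\hat\eta_l(x)}{\hat\eta_k(x)-\hat\eta_l(x)},\qquad
Z_k=Q_k^\sharp(Y)\,1\{d(x)>h\}. \tag{6}
$$
If the fitted experts are exact, then $E(Z_k\mid x)=g_k(x)1\{d(x)>h\}$. So $Z_k$ stands in for the unobserved indicator of expert $k$, away from the places where experts cross.

**Selection.** Take $h=(C_1\varepsilon^2)^{1/(2K-3)}$ for a large constant $C_1$. Divide the second half into $\lceil24\log p\rceil$ equal blocks, discarding any remainder. Let $\hat m_{kj}$ be the median of the block means of $x_jZ_k$, and let $\hat m_j=(\hat m_{1j},\dots,\hat m_{Kj})^\top$. We select
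$$
\hat S=\Big\{j:\|\hat m_j\|>\frac{\kappa}{2\sqrt s}\Big\},\qquad \kappa=\frac1{4K^3L^3}. \tag{7}
$$

## 4. Large-sample study

A fitted model is always labelled so as to minimize $\max_k\|\hat\eta_k-\eta_k\|$. Each lower bound is proved on a family (3) with fixed experts, so it remains valid when the experts are known.

### 4.1. Estimation when the gating norm grows

Let $\mathcal L(\hat g,g)=\sum_kE_x|\hat g_k(x)-g_k(x)|$, where $E_x$ integrates over a new feature vector. Put
$$
\rho=\min\big\{A^{K-3/2}\varepsilon,\ \varepsilon^{2/(2K-1)}\big\}.
$$

**Theorem 1.** *Assume (1) and (2), with $K\ge2$ and $1\le A\le\infty$.*

*(i) Every estimator $\tilde g$ satisfies $\sup_{\theta\in\Theta(A)}P_\theta\{\mathcal L(\tilde g,g)\ge c\rho\}\ge1/2$.*

*(ii) For every $\theta\in\Theta(A)$, with probability at least $1-1/p$, the pilot estimator satisfies*
$$\max_k\|\hat\eta_k-\eta_k\|\le C\varepsilon\qquad\text{and}\qquad\mathcal L(\hat g,g)\le C\rho.$$

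The rate for the experts does not depend on $A$. The rate for the gating network deteriorates with $A$ until it reaches $(s\log p/n)^{1/(2K-1)}$. For $K=2$ this is the cube-root exponent of kink regression, and each further expert slows it.

The next theorem concerns the Euclidean loss used by KYD.

**Theorem 2.** *Assume (1) and (2), with $K\ge2$. Every estimator $\tilde\alpha$, even one that is given $S$, satisfies*
$$
\sup_{\theta\in\Theta_1}P_\theta\Big\{\|\tilde\alpha-\alpha\|\ge c\min\Big(\sqrt s,\ \sqrt{s^{K+1/2}/n}\Big)\Big\}\ge\frac14 .
$$

The rate $\sqrt{s/n}$ therefore does not extend to $\Theta_1$, and uniform consistency requires $s^{K+1/2}=o(n)$. For $K\ge4$, this does not follow from $s^4=o(n)$. In logistic regression with $s$ features and norm of order $\sqrt s$, the minimax rate is $\sqrt{s^{3/2}/n}$ (Chen and Mazumdar, 2026). The additional factor $s^{K-1}$ in the squared error is due to the latent labels.

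### 4.2. Selection when the gating coefficients do not vanish

Put $N=s\,(s\log p/n)^{2/(2K-3)}$, and let $\triangle$ denote symmetric difference.

**Theorem 3.** *Assume (1) and (2).*

*(i) For $K\ge2$, every selector $\tilde S$ satisfies*
$$\sup_{\theta\in\Theta_1}P_\theta\{|\tilde S\triangle S|\ge\lfloor cN\rfloor\}\ge1/2 .$$

*(ii) For $K\ge3$, the selector (7) satisfies*
$$\sup_{\theta\in\Theta_1}P_\theta\{|\hat S\triangle S|>CN\}\le2/p .$$

*In particular, for $K\ge3$, $\hat S=S$ with probability at least $1-2/p$ throughout $\Theta_1$ when $n\ge Cs^{K-1/2}\log p$. When $n\le cs^{K-1/2}\log p$, every selector fails with probability at least $1/2$ somewhere in $\Theta_1$.*

The exponent can be read from the example. Adding one feature to a gate with $s$ unit coefficients tilts its boundary by an angle $s^{-1/2}$. This affects a fraction $s^{-1/2}$ of the observations, and each of them carries information of order $T^{2K-2}\approx s^{-(K-1)}$.

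To compare with KYD, take $p=s^2$ and $n=\lfloor s^{K-1/2}\rfloor$, with $s\to\infty$. Then $N\to\infty$, so no selector is uniformly consistent. For $K\ge6$, both $s^5=o(n)$ and $sp=o(n)$ hold, and every non-zero slope in the example is at least one. More generally, no condition $p^r=o(n)$ with $r$ independent of $K$ suffices on $\Theta_1$. This does not contradict their theorems. It shows that the eigenvalue bound in $R_4$ cannot be replaced by separation of the experts and strong signals.

The shape of the error curve is also unusual. In the Gaussian sequence model, the number of selection errors decays exponentially in the sample size (Butucea et al., 2018). Here it decays polynomially over the whole range from $s\log p$ to $s^{K-1/2}\log p$.

**Corollary 1.** *Assume (1) and (2), with $K\ge2$ and $n\ge Cs^2\log p$. There is a selector that equals $S$ with probability at least $1-1/p$ for every $\theta\in\Theta_{1/\sqrt s}$.*

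For $K\ge3$, multiplying the gating coefficients of this class by $\sqrt s$ thus raises the required sample size by a factor of order at least $s^{K-5/2}$. Stronger gating signals can make selection harder.

## 5. Discussion

Under our conditions, selection of a gating network with non-vanishing coefficients and $K\ge3$ has sample complexity $s^{K-1/2}\log p$. This is a worst-case statement, and the difficulty arises when the experts cross near the gating boundary.

The lower bounds apply to any larger model, including one with unknown dispersions. The upper bounds use known variances, standard normal features and knowledge of $L$ and $s$. They are not proved for the penalized estimator of KYD, and we do not claim that the pilot can be computed in polynomial time.

We have not proved upper bounds matching Theorem 2, or Theorem 3(i) for $K=2$. In the latter case each gating group is a single coefficient, so Theorem 3 is sharp whenever the grouping is non-trivial.

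## Appendix A. Standard results

Write $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$ for joint densities of $(x,Y)$, and KL for Kullback–Leibler divergence. Total variation distance is at most $H$. By the Cauchy–Schwarz inequality,
$$
|E_fW-E_{f'}W|\le H(f,f')\{(E_fW^2)^{1/2}+(E_{f'}W^2)^{1/2}\}. \tag{A.1}
$$

**F1** (Le Cam, 1973; Birgé, 2006). Let $\mathcal F$ be a finite set of densities. There is an estimator $\hat f\in\mathcal F$, based on $n$ independent observations, with the following property. For any true density $f$ and any $z\ge1$, with probability at least $1-e^{-z}$,
$$H^2(\hat f,f)\le C\Big\{\min_{f'\in\mathcal F}H^2(f',f)+\frac{\log|\mathcal F|+z}{n}\Big\}.$$

**F2** (van der Vaart and Wellner, 1996, Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18). Under any probability measure, the functions $\sigma\circ a$, with $a$ affine on $\mathbb R^s$, can be covered by $(C/\delta)^{Cs}$ balls of $L_1$-radius $\delta\in(0,1)$.

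**F3** (Pisier, 1986). If $G$ is smooth and Lipschitz and $x\sim N(0,I_p)$, then $E|G-EG|\le\sqrt{\pi/2}\,E\|\nabla G\|$.

**F4** (Fano's inequality). Suppose $M\ge16$ and $n\,\mathrm{KL}(P_i\|P_0)\le\frac14\log M$ for $i=1,\dots,M$. Then every rule that guesses $i$ from $n$ independent observations errs with probability at least $1/2$ under some $P_i$, $1\le i\le M$.

**F5** (median of means). The median of $B$ independent means, each of $\ell$ independent copies of a variable with variance $\tau^2$, is within $2\tau/\sqrt\ell$ of the expectation with probability at least $1-e^{-B/8}$. This follows from the Chebyshev and Hoeffding inequalities.

## Appendix B. Proofs

**Proof of Proposition 1.** Multiply all gating parameters, intercepts included, by $1+t$. The score at $t=0$ is $\sum_k\omega_k(a_k-\bar a)$, where $\bar a=\sum_kg_ka_k$ and $\omega_k$ is the posterior probability of expert $k$. Since $E(\omega_k\mid x)=g_k$, Jensen's inequality bounds its second moment by $E\sum_kg_k(a_k-\bar a)^2$.

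The difference $a_k-\log g_k$ does not depend on $k$. Therefore
$$
\sum_kg_k(a_k-\bar a)^2\le\sum_kg_k\log^2g_k\le4K/e^2<K .
$$
The direction of differentiation has norm at least $\|\alpha\|$, and the result follows. ♠

### B.1. Lower bounds

All three lower bounds rest on the following lemma.

**Lemma 1.** *In example (3), let $R>0$, $t\ge0$, $v\perp u$ and $r=\|v\|$. Then*
$$
\mathrm{KL}(P_{Ru+v}\|P_{Ru})\le \frac{C\max(r^2,r^{2K-1})}{R^{2K-1}},\qquad
\mathrm{KL}(P_{(1+t)Ru}\|P_{Ru})\le \frac{Ct^2}{R^{2K-1}}.
$$

**Proof.** Put $F_q=qF_1+(1-q)F_0$, and let $\mathrm{kl}(q,q')$ be the divergence between Bernoulli laws. We first show that, for each $T$,
$$
\mathrm{KL}(F_q\|F_{q'})\le CT^{2K-2}\min\{\mathrm{kl}(q,q'),|q-q'|\}. \tag{B.1}
$$

By (4), $F_0-F_1$ is $2^{2-K}$ times a finite difference of order $K-1$ of $k\mapsto\varphi(y-kT)$. So, for $|T|\le1$,
$$
|F_0(y)-F_1(y)|\le|T|^{K-1}\sup_{|z|\le K}|\varphi^{(K-1)}(y-z)|,\qquad
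F_{q'}(y)\ge\inf_{|z|\le K}\varphi(y-z).
$$
Bounding KL by the $\chi^2$ divergence gives $CT^{2K-2}(q-q')^2$. This implies (B.1) by Pinsker's inequality.

For $|T|>1$, data processing gives the bound $\mathrm{kl}(q,q')$. Joint convexity gives the bound
$$|q-q'|\max_{i=0,1}\mathrm{KL}(F_i\|F_{1-i})\le|q-q'|K^2T^2/2.$$
Thus (B.1) holds in this case too.

Now $z=RT$ has density at most $1/R$, and $\xi=v^\top x\sim N(0,r^2)$ is independent of it. With $\pm$ the sign of $\xi$,
$$
\begin{aligned}
|\sigma(z+\xi)-\sigma(z)|&=\int_0^{|\xi|}\sigma'(z\pm\tau)\,d\tau,\\
\mathrm{kl}\{\sigma(z+\xi),\sigma(z)\}&=\int_0^{|\xi|}\tau\,\sigma'(z\pm\tau)\,d\tau .
\end{aligned}
$$
Also $\int z^{2K-2}\sigma'(z\pm\tau)\,dz\le C(1+\tau^{2K-2})$. Integrating (B.1) over $(z,\xi)$ gives
$$
\mathrm{KL}(P_{Ru+v}\|P_{Ru})\le CR^{-(2K-1)}\min(r^2+r^{2K},\ r+r^{2K-1}).
$$
This proves the first claim.

For the second claim, take $\xi=tz$ in the formula for kl. Since $\sigma'$ decreases away from zero, kl is at most $t^2z^2\sigma'(z)/2$. Integrating (B.1) over $z$ finishes the proof. ♠

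We also need a Gilbert–Varshamov packing. Let $1\le m\le s/2$. Any set of at least $p/2$ indices contains $m$-element subsets $J_1,\dots,J_M$ with
$$
|J_i\triangle J_j|>m\quad(i\ne j),\qquad M\ge p^{m/8}\ge16. \tag{B.2}
$$
To see this, take $m$ disjoint groups of $q=\lfloor\sqrt p\rfloor$ indices and choose one index from each. Each choice differs in at most $m/2$ groups from at most $2^mq^{m/2}$ choices. Greedy selection gives $M\ge(q/4)^{m/2}$, which suffices for $p\ge C_0$. Below, $1_J$ is the indicator vector of $J$.

**Proof of Theorem 1(i).** Put $\bar A=\min(A,\varepsilon^{-2/(2K-1)})\ge1$, so that $\rho=\bar A^{K-3/2}\varepsilon$. In (3), let $u$ be the first coordinate vector. Set
$$
R=\bar A/\sqrt K,\qquad r=c_1\bar A^{K-1/2}\varepsilon\le c_1,
$$
where $c_1\le1/\sqrt K$. Apply (B.2) to $\{2,\dots,p\}$ with $m=\lfloor s/2\rfloor$, and let $v_i=r1_{J_i}/\sqrt m$.

Each $P_{Ru+v_i}$ belongs to $\Theta(A)$, because $\|\alpha\|^2\le\frac K2(R^2+r^2)\le\bar A^2$. By Lemma 1, for small $c_1$,
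$$n\,\mathrm{KL}(P_{Ru+v_i}\|P_{Ru})\le Cc_1^2\,s\log p\le\tfrac14\log M.$$

For $i\ne j$ we have $\|v_i-v_j\|\ge r$. Hence the event
$$
|RT|\le1,\qquad |v_i^\top x|\le3,\qquad |v_j^\top x|\le3,\qquad |(v_i-v_j)^\top x|\ge r/2
$$
has probability at least $c/\bar A$. On this event the two logistic probabilities differ by at least $cr$. The two gating networks are therefore at $\mathcal L$-distance at least $cr/\bar A\ge c\rho$. Apply F4 to the rule that picks the candidate nearest to $\tilde g$. ♠

**Proof of Theorem 2.** Let $S=\{1,\dots,s\}$ and $u=1_S/\sqrt s$. Compare $w=1_S$ with $w=(1+t)1_S$, where
$$t=c_1\min\{1,(s^{K-1/2}/n)^{1/2}\},\qquad c_1\le1.$$
Both models lie in $\Theta_1$, and their gating slopes are at distance at least $t\sqrt s$.

By Lemma 1 with $R=\sqrt s$, the divergence between the two samples is at most $Cc_1^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. Every estimator thus errs by at least $t\sqrt s/2$ with probability at least $1/4$ under one of the two models. ♠

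**Proof of Theorem 3(i).** Let $m=2\lfloor c_1N\rfloor$ with $c_1\le1/4$. If $m=0$ there is nothing to prove. Otherwise $2\le m\le s/2$, since $N\le s$.

Let $S_0=\{1,\dots,\lceil s/2\rceil\}$ and $u=1_{S_0}/|S_0|^{1/2}$. Apply (B.2) outside $S_0$, and put $w_i=1_{S_0}+1_{J_i}$. Each $P_{w_i}$ lies in $\Theta_1$ and has active set $S_0\cup J_i$.

Use Lemma 1 with $R=|S_0|^{1/2}$ and $r=\sqrt m$. Since $(N/s)^{K-3/2}=s\log p/n$,
$$
n\,\mathrm{KL}(P_{w_i}\|P_{Ru})\le Cn(m/s)^{K-1/2}\le C(2c_1)^{K-3/2}\,m\log p\le\tfrac14\log M
$$
for small $c_1$. The candidate active sets differ in more than $m$ elements, so a selector making at most $m/2$ errors identifies $i$. The result follows from F4. ♠

### B.2. Upper bound for estimation

The next lemma controls the pilot uniformly over gating networks of any norm.

**Lemma 2.** *For $\theta\in\Theta(A)$, with probability at least $1-1/p$,*
$$H(f_{\hat\theta},f_\theta)\le C\varepsilon\qquad\text{and}\qquad\max_k\|\hat\eta_k-\eta_k\|\le C\varepsilon.$$

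**Proof.** *Step 1: the net.* Put $q_{kl}=\sigma(a_k-a_l)$, so that
$$g_k=\Big\{1+\sum_{l\ne k}(q_{kl}^{-1}-1)\Big\}^{-1}.$$
On $(0,1)^{K-1}$, this function has partial derivatives $g_k^2/q_{kl}^2\le1$. Therefore
$$
H^2(f_\theta,f_{\theta'})\le\int|f_\theta-f_{\theta'}|\le\sum_{k\ne l}E|q_{kl}-q_{kl}'|+\sum_k\|\eta_k-\eta_k'\|.
$$

There are at most $(p+1)^{(K+1)s}$ choices of supports. For each choice, cover every $q_{kl}$ at radius $1/n$ by F2, and every $\eta_k$ at radius $1/n$ by a grid. Pick one member of $\Theta(A)$ from each cell that meets $\Theta(A)$.

The resulting net approximates every member of $\Theta(A)$ within $C/n$ in $H^2$. Its log-cardinality is at most $Cs\log(np)\le Cs\log p$. The first claim follows from F1 with $z=\log p$.

*Step 2: a bounded distance between the experts.* For a non-zero affine function $a$,
$$
P\{|a(x)|\le t\|a\|\}\le4t. \tag{B.3}
$$
Indeed, take $\|a\|=1$. Either $a(x)$ has standard deviation at least $1/2$, or its mean is at least $3/4$ in absolute value. In both cases its density is at most one on $[-1/4,1/4]$.

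Fix a realization of $\hat\theta$ with $H=H(f_{\hat\theta},f_\theta)\le C\varepsilon$. By (2), $H$ is as small a constant as we need. By $D_2$, there is a constant $t_0$ such that
$$P_\theta(|Y-\eta_1|\le t_0)\ge0.9,\qquad P_{\hat\theta}(|Y-\hat\eta_1|\le t_0)\ge0.9 .$$
If $H\le0.3$, it follows that $P(|\eta_1-\hat\eta_1|\le2t_0)\ge1/2$. By (B.3) and $D_2$, all the norms $\|\eta_k-\hat\eta_l\|$ are at most $C$.

*Step 3: the rate for the experts.* Fix $k$ and put
$$
Q(t)=\prod_l(t-\hat\eta_l)\prod_{l\ne k}(t-\eta_l),\qquad W=\operatorname{sgn}\{Q(\eta_k)\}\,Q^\sharp(Y).
$$
For any polynomial $Q(t)=\prod_r(t-t_r)$ of degree at most $2K$, the definition of $Q^\sharp$ gives
$$
|Q^\sharp(y)|\le C\prod_r(1+|y-t_r|). \tag{B.4}
$$
By Step 2, $W$ has bounded second moment under both $\theta$ and $\hat\theta$. By (5), $E_{\hat\theta}W=0$ and $E_\theta W=E\{g_k|Q(\eta_k)|\}$. Hence (A.1) gives $E\{g_k|Q(\eta_k)|\}\le CH$.

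Condition $D_3$ implies $P\{g_k\ge1/(2L)\}\ge1/(2L)$. Apply (B.3) with $t=1/(32KL)$ to the $2K-1$ factors of $Q(\eta_k)$. With probability at least $1/(4L)$, we then have $g_k\ge1/(2L)$ and every factor is at least $t$ times its norm in absolute value. Using $D_2$,
$$
\prod_l\|\eta_k-\hat\eta_l\|\le CH .
$$
The fitted experts are $1/L$-separated, so at most one of these factors is below $1/(2L)$. Thus $\min_l\|\eta_k-\hat\eta_l\|\le CH$. For small $H$, separation of the true experts makes the minimizing indices distinct for distinct $k$. ♠

The following lemma gives the variance and bias of the surrogate labels.

**Lemma 3.** *Let $(\eta_k)$ and $(\hat\eta_k)$ be fixed experts satisfying $D_2$, with $\max_k\|\hat\eta_k-\eta_k\|\le\delta$ for some $\delta\in(0,1]$. Let $Y$ follow (1) with any gating network. Let $v$ be a unit vector, $\omega(x)=1+|v^\top x|$ and $0<h\le1$. Then*
$$
E(\omega^2Z_k^2)\le Ch^{-(2K-3)},\qquad E\{\omega\,1(d\le h)\}\le Ch. \tag{B.5}
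$$
*If $K\ge3$, then also*
$$
E\{\omega\,|E(Z_k\mid x)-g_k|\}\le C\{h+\delta h^{-(K-5/2)}+\delta^2h^{-(K-2)}\}. \tag{B.6}
$$

**Proof.** Write $d_{kl}=|\hat\eta_k-\hat\eta_l|$, and put
$$V=\omega+\sum_{k,l}d_{kl}+\delta^{-1}\sum_k|\hat\eta_k-\eta_k|.$$
By $D_2$, for $k\ne l$, the variable $\hat\eta_k-\hat\eta_l$ is normal with bounded mean and variance in $[L^{-2},L^2]$. Given that it equals $t$, each affine function appearing in $V$ is normal with bounded variance and mean at most $C(1+|t|)$ in absolute value. Since $d$ always equals one of the $d_{kl}$, for any $\psi\ge0$ we obtain
$$
E\{V^{2K}\psi(d)\}\le C\int_0^\infty\psi(t)e^{-ct^2}\,dt. \tag{B.7}
$$
By (B.4), $E(Z_k^2\mid x)\le CV^{2K-2}d^{-(2K-2)}1(d>h)$. Both parts of (B.5) follow from (B.7).

Now let $K\ge3$. By (5),
$$
E(Z_k\mid x)-g_k=-g_k1(d\le h)+1(d>h)\sum_lg_l\{Q_k(\eta_l)-Q_k(\hat\eta_l)\}.
$$
We claim that
$$|Q_k'(\hat\eta_l)|\le CV^{K-3}d^{-(K-2)}\quad\text{for every }l.$$
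For $l=k$, the derivative is at most $K/d$ in absolute value, and $d\le V$. For $l\ne k$,
$$
|Q_k'(\hat\eta_l)|=\frac1{d_{kl}}\prod_{r\ne k,l}\frac{d_{lr}}{d_{kr}} .
$$
The product is non-empty because $K\ge3$. For one index $r$, the triangle inequality gives $d_{lr}/(d_{kl}d_{kr})\le2/d$. Each of the other $K-3$ factors is at most $V/d$. This proves the claim.

Between $\hat\eta_l$ and $\eta_l$, we have $|Q_k''|\le CV^{K-3}d^{-(K-1)}$. Also $|\eta_l-\hat\eta_l|\le\delta V$. Taylor's formula yields
$$
|Q_k(\eta_l)-Q_k(\hat\eta_l)|\le CV^{K-1}\{\delta d^{-(K-2)}+\delta^2d^{-(K-1)}\}.
$$
Apply (B.7), using $t^{-(K-2)}\le h^{-(K-5/2)}t^{-1/2}$ for $t>h$. This gives (B.6). ♠

**Proof of Theorem 1(ii).** Fix a realization of the pilot in the event of Lemma 2, and let $\Delta=g_k-\hat g_k$. We prove the stronger bound
$$
E_x(\omega|\Delta|)\le C\rho\quad\text{for every unit vector }v, \tag{B.8}
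$$
with $\omega$ as in Lemma 3.

Let $\theta'$ have the true experts and the fitted gating network. Convexity of $H^2$ gives $H^2(f_{\theta'},f_{\hat\theta})\le\sum_k\|\hat\eta_k-\eta_k\|^2$. Hence $H(f_{\theta'},f_\theta)\le C\varepsilon$.

For this proof, form $d$ and $Z_k$ from the true experts. Apply (A.1) to $W=\omega\operatorname{sgn}(\Delta)Z_k$ under $\theta$ and $\theta'$. By (5) and (B.5),
$$
E_x\{\omega|\Delta|1(d>h)\}\le C\varepsilon h^{-(K-3/2)}. \tag{B.9}
$$
The region $d\le h$ contributes at most $Ch$. Taking $h=\varepsilon^{2/(2K-1)}$ gives $E_x(\omega|\Delta|)\le C\varepsilon^{2/(2K-1)}$.

It remains to obtain the bound $CA^{K-3/2}\varepsilon$ when $A<\infty$. We show that, for $h\le1/(LA)$,
$$
E_x\{\omega|\Delta|1(d\le h)\}\le ChA\,E_x(\omega|\Delta|). \tag{B.10}
$$

We use a Turán-type inequality. If $U$ is a real linear combination of $2K$ exponentials $e^{\lambda_rt}$ with $\lambda_r\in[-2,2]$, then
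$$\sup_{[-1,1]}|U|\le C\int_{-1}^1|U|.$$
To see this, note that $U$ solves $\prod_r(\partial_t-\lambda_r)U=0$. The supremum and the integral are continuous and positive functions of the exponents and of initial data on the unit sphere. Their ratio is therefore bounded, by compactness.

Fix $l\ne r$ and write $x=x_\perp+te$, where $e$ is the unit vector along $\beta_l-\beta_r$. By $D_2$, the slab $|\eta_l-\eta_r|\le h$ is contained in $\{|t-t_0|\le Lh\}$ for some $|t_0|\le L^2$.

For fixed $x_\perp$, write $\Delta=U(t)/D(t)$ with $D=(\sum_ie^{a_i})(\sum_ie^{\hat a_i})$. The numerator is a combination of $2K$ exponentials with exponents in $[-2A,2A]$, and $|(\log D)'|\le2A$. On $I=[t_0-1/A,t_0+1/A]$, each of $D$, $\omega$ and $\varphi(t)$ varies by a bounded factor. After rescaling, the inequality above gives
$$\sup_I\omega|\Delta|\varphi\le CA\int_I\omega|\Delta|\varphi\,dt .$$
Integrate over $|t-t_0|\le Lh$ and over $x_\perp$, and sum over the pairs $(l,r)$. This proves (B.10).

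Finally, choose $h=c/A$ so that the factor $ChA$ in (B.10) is at most $1/2$. Then (B.9) gives $E_x(\omega|\Delta|)\le CA^{K-3/2}\varepsilon$, which completes (B.8). ♠

### B.3. Upper bounds for selection

Put $m_j=E\{x_jg(x)\}\in\mathbb R^K$, where $g=(g_1,\dots,g_K)^\top$. The last lemma shows that these vectors reveal the active set.

**Lemma 4.** *Let $\theta\in\Theta_b$ with $b\ge s^{-1/2}$. Then $m_j=0$ for $j\notin S$, and $\|m_j\|\ge\kappa/\sqrt s$ for $j\in S$.*

**Proof.** Let $z=(\alpha_{1j},\dots,\alpha_{K-1,j},0)^\top$. Gaussian integration by parts gives $m_j=E\{\operatorname{diag}(g)-gg^\top\}z$. This proves the first claim, and shows that
$$
z^\top m_j=\sum_{k<l}E(g_kg_l)(z_k-z_l)^2 .
$$

Let $j\in S$. Since $z_K=0$, two consecutive ordered entries of $z$ differ by at least $K^{-3/2}\|z\|$. Let $J$ index the entries above this gap, and put $G=\sum_{k\in J}g_k$. Then
$$\|m_j\|\ge K^{-3}\|z\|\,E\{G(1-G)\}.$$

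Next, $\nabla G=\sum_{k\in J,\,l\notin J}g_kg_l(\alpha_k-\alpha_l)$, so $\|\nabla G\|\le2\|\alpha\|G(1-G)$. Since $\operatorname{Var}G\le E|G-EG|$, Condition $D_3$ and F3 give
$$
L^{-2}\le EG\,(1-EG)=E\{G(1-G)\}+\operatorname{Var}G\le(1+3\|\alpha\|)\,E\{G(1-G)\}.
$$
The result follows from $\|z\|\ge b$ and $1+3\|\alpha\|\le4Lb\sqrt s$. ♠

**Proof of Theorem 3(ii).** Condition on the first half of the sample, in the event of Lemma 2. Relabelling the fitted experts does not change (7). We take $1\le C_1\le C_0$, so that $h\le1$ and $\varepsilon\le h^{K-3/2}$. Lemma 3 applies with $\delta=C\varepsilon$.

Write $Z=(Z_1,\dots,Z_K)^\top$. By (B.5), F5 and a union bound over $Kp$ coordinates, with probability at least $1-1/p$,
$$
\max_j\|\hat m_j-E(x_jZ)\|\le C\Big(\frac{\log p}{n\,h^{2K-3}}\Big)^{1/2}=\frac{C}{\sqrt{C_1s}}\le\frac{\kappa}{4\sqrt s}.
$$
The last inequality fixes $C_1$, since the preceding constant $C$ does not depend on it.

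Let $B_j=E(x_jZ)-m_j$ be the bias. Because $\delta\le Ch^{K-3/2}$, the right side of (B.6) is at most $Ch$. Thus $|E\{v^\top x\,(Z_k-g_k)\}|\le Ch$ for every unit vector $v$ and every $k$. Taking the supremum over $v$ gives
$$\sum_{j=1}^p\|B_j\|^2\le Ch^2 .$$

By Lemma 4, a feature can be misclassified by (7) only if $\|B_j\|\ge\kappa/(4\sqrt s)$. Therefore
$$
|\hat S\triangle S|\le16\kappa^{-2}s\sum_j\|B_j\|^2\le Csh^2\le CN .
$$
The two exceptional events have total probability at most $2/p$. The statements on exact selection follow from $N=(s^{K-1/2}\log p/n)^{2/(2K-3)}$. ♠

**Proof of Corollary 1.** We have $\Theta_{1/\sqrt s}\subset\Theta(L)$. Compute the pilot with $A=L$, and use $\hat m_j=E_x\{x_j\hat g(x)\}$ in (7). By (B.8), with probability at least $1-1/p$, $\max_j\|\hat m_j-m_j\|\le C\varepsilon$. This is less than $\kappa/(2\sqrt s)$ when $n\ge Cs^2\log p$, and Lemma 4 gives $\hat S=S$. ♠
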